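# Timing a tree of tasks with general idle costs: polynomial, quasi-polynomial or NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding execution times for tasks whose precedence graph is a tree. There is no resource constraint, and the completion costs, idle time costs and time-dependent durations are piecewise linear. We classify the problem by the allowed shapes of the idle costs, a shape being a function up to a rescaling of both axes. If the shapes are all convex or all concave, the problem is polynomial. If one of them is not S-shaped (convex, then concave), it is NP-hard even for a sequence. In all remaining cases, Dynamic Programming solves it in polynomial time for a sequence and in time $N^{O(\log N)}$ for a tree, where $N$ is the input size. In each of these cases, no algorithm runs in time $N^{o(\log N)}$ on trees unless the Exponential Time Hypothesis fails. The upper bounds extend to the computation of all the completion times compatible with a maximum cost, and for this filtering problem the quasi-polynomial lower bound is unconditional.

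**Subject:** Production/Scheduling: timing, irregular criteria, idle time costs. Dynamic programming: piecewise linear functions. Computational complexity.

## 1 Introduction

When the criterion is irregular, choosing the order of the tasks does not determine a schedule, because idle time must still be inserted. For earliness and tardiness penalties this timing step is easy [5]. Sourd [13] proposed a much richer model, with arbitrary completion costs, costs for idle periods and time-dependent durations. He solved it for sequences, intrees and outtrees by a dynamic program on piecewise linear functions. Unlike time-indexed methods [12], this algorithm does not enumerate the horizon. However, its complexity bound contains the product of the numbers of segments of all the idle costs.

For sequences, the problem is now known to be NP-hard in general and polynomial for convex idle costs [8, 14]; see the survey [16]. Concave idle costs have been treated for tasks with release dates and deadlines [1]. Many natural idle costs are neither convex nor concave. A short stop may be free, a longer one may cost more and more as the machine cools, and a very long one may cost a fixed restart fee. The function $\min(\max(0,x-1),1)$ is an example. An assembly may also combine maximum waiting times on some arcs with restart fees on others.

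This paper determines, for every set of shapes, the complexity of the problem on sequences and on trees (Theorem 1). The main finding is an intermediate class. With S-shaped idle costs, the dynamic program is polynomial on a sequence, whatever the piecewise linear completion costs and durations. On trees it is quasi-polynomial. Unless the shapes are all convex or all concave, this is optimal up to the constant in the exponent, under the Exponential Time Hypothesis (ETH). Under that hypothesis, timing an assembly tree with rescaled copies of the above function is therefore neither polynomial nor NP-hard.

Similar recursions on trees appear elsewhere. Kolmogorov, Pock and Rolínek [10] bound their size polynomially for total variation, and exponentially for its truncated form. Del Pia and Khajavirad [3] obtain a polynomial bound for box-constrained quadratic programs. Our proofs borrow three classical ideas. The monotonicity of optimal schedules under convex idle costs is Topkis's argument [15]. Cutting a solution into blocks, and encoding a knapsack in nonconvex increments, are familiar in lot sizing [4, 11]. Multiplying the number of breakpoints by means of a few copies of a smaller instance is reminiscent of parametric shortest paths, where the worst case is also quasi-polynomial [2, 6].

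Section 2 defines the problem and states the classification. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 deals with filtering.

## 2 Problem description

### 2.1 Problem definition

A function $f:\mathbb R\to\mathbb R\cup\{+\infty\}$ is called *piecewise linear* if it is lower semicontinuous and finitely many *breakpoints* cut the line into open intervals, its *segments*, on each of which it is affine or identically $+\infty$. The number of segments is denoted by $\|f\|$. Jumps and forbidden intervals are thus allowed.

The tasks $T_1,\dots,T_n$, with $n\ge2$, are the vertices of a tree whose arcs are oriented arbitrarily. If $T_i$ completes at time $C_i$, it starts at $S_i(C_i)$ and costs $f_i(C_i)$. An arc $(i,j)$ has an *idle cost* $w_{ij}$, which is infinite on negative numbers and finite at $0$. We minimize

$$\sum_i f_i(C_i)+\sum_{(i,j)} w_{ij}\big(S_j(C_j)-C_i\big). \tag{1}$$

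All these functions are piecewise linear and given explicitly, with rational coefficients in binary. Each $S_i$ is finite, continuous and nondecreasing. Each $f_i$ is infinite outside a *horizon* $[-H,H]$. As in [13], there is no resource constraint. We write $N$ for the input size, and

$$W=\sum_{(i,j)}\|w_{ij}\|,\qquad P=\sum_i\big(\|f_i\|+\|S_i\|\big).$$

In a rooted tree, a leaf has *(Strahler) order* 1. Any other vertex has the largest order of its children, plus one if at least two children attain it. Let $s$ be the largest order of the root over all choices of a root. A vertex of order $j$ has at least $2^{j-1}$ leaves below it. Hence $s\le 1+\log_2 n$, and $s\le 2$ for a sequence.

### 2.2 Shapes of idle costs

**Definition 1.** *An idle cost $w$ is* S-shaped *if, for some threshold $b\ge0$, it is finite and convex on $[0,b]$, and it is either finite and concave on $[b,\infty)$ or infinite on $(b,\infty)$. It is called* concave *if $b=0$ can be chosen.*

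An upward jump just after $b$ is allowed. Every convex idle cost is S-shaped. So is a fixed fee charged when the idle time exceeds $b$. A fixed fee for any positive idle time, combined with a positive maximum idle time on the same arc, is not.

The *core* of an S-shaped $w$ is the convex function $\varphi$ equal to $w$ on $[0,b]$ and infinite elsewhere. Its *tails* are the affine functions that describe its finite segments to the right of $b$. By concavity, every tail $\ell$ satisfies $\ell\ge w$ on $[b,\infty)$. At any $x>b$ where $w$ is finite, some tail is equal to $w(x)$.

Let $\mathcal W$ be a nonempty set of idle costs. TIMING$(\mathcal W)$ is the problem in which every idle cost has the form $\mu\, w(\lambda x)$ with $w\in\mathcal W$ and positive rationals $\lambda,\mu$. These may vary from arc to arc.

**Theorem 1.** *Exactly one of the following cases occurs.*

1. *The members of $\mathcal W$ are all convex or all concave. Then* TIMING$(\mathcal W)$ *is solvable in polynomial time.*
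2. *They are all S-shaped, and case 1 does not hold. Then* TIMING$(\mathcal W)$ *is solvable in time $N^{O(s)}$, which is polynomial for sequences and $N^{O(\log N)}$ for trees. Under ETH, it has no algorithm of running time $N^{o(\log N)}$, nor $\psi(s)N^{o(s)}$ for any function $\psi$. This holds even for intrees with unit durations and convex completion costs.*
3. *Some member is not S-shaped. Then* TIMING$(\mathcal W)$ *is NP-hard, even for sequences with unit durations.*

Theorem 1 follows from Theorems 7, 9 and 14.

## 3 Solving the problem by dynamic programming

### 3.1 Recursive relationship

Choose a root $r$. Let $\Sigma_v(t)$ be the minimum cost of the subtree of $v$ when $C_v=t$. For a child $u$ of $v$, let $p_{uv}(C_u,C_v)$ be the cost of the arc between them, whichever its orientation. The recursion of [13] reads

$$\Sigma_v(t)=f_v(t)+\sum_{u\text{ child of }v}M_u(t),\qquad M_u(t)=\min_y\big(\Sigma_u(y)+p_{uv}(y,t)\big). \tag{2}$$

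We set $M_u=+\infty$ outside the horizon. Thus $M_u$ is the root function of the subtree of $u$ extended by $v$, where $v$ has zero cost on the horizon. An optimal schedule is obtained by minimizing $\Sigma_r$ and going back down the tree.

We write $(h\,\square\,w)(t)=\inf_x\,(h(t-x)+w(x))$. If $u$ precedes $v$, then $M_u=(\Sigma_u\square w_{uv})\circ S_v$ on the horizon. Otherwise, we first form the *image* $z\mapsto\min\{\Sigma_u(y):S_u(y)=z\}$ and then convolve it with $x\mapsto w_{vu}(-x)$.

The breakpoints of $f_i$ and $S_i$ partition the line into points and open intervals, the *cells* of $T_i$. The cells of a single function are defined likewise. The *pattern* of a schedule is the list of the cells containing its completion times.

**Lemma 2.** *The functions in (2) are piecewise linear, with coefficients of size polynomial in $N$. They can be computed in time polynomial in $N$ and in their largest number of segments.*

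*Proof.* Choose a cell of finite cost for each completion time and each idle time of the subtree. Replace each function by its affine expression on the chosen cell, and each cell by its closure. This gives a linear program of polynomial size with parameter $t$. By lower semicontinuity, it never underestimates the cost of a schedule. So $\Sigma_v$ is the minimum of the value functions of these finitely many programs. Each breakpoint of $\Sigma_v$ is a breakpoint of one of them or a crossing of two of their segments, which proves the first statement.

To compute $M_u$, choose one cell each of $\Sigma_u$, of the idle cost and of the start function. Each choice gives a parametric linear program in one variable with $O(1)$ constraints, and $M_u$ is the lower envelope of their value functions. Lower envelopes and sums are computable in polynomial time. □

It remains to count segments. A *closed segment* is an affine function on a compact interval, possibly a point, and is infinite elsewhere. Hart and Sharir [7] proved that the minimum of $K$ closed segments has $O(K\alpha(K))$ segments, where $\alpha$ is the inverse Ackermann function. We only use the weaker bound $O(K\log K)$.

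### 3.2 Convex idle costs and concave idle costs

**Lemma 3.** *Suppose that the idle costs are convex and have at most $W$ finite segments in total. If the tasks have $D$ cells in total, then $\Sigma_r$ is the minimum of at most $(W+1)D$ closed segments.*

*Proof.* Let $\Phi$ be the cost (1), and let $\wedge,\vee$ denote the componentwise minimum and maximum. We have

$$\Phi(x\wedge x')+\Phi(x\vee x')\le\Phi(x)+\Phi(x'). \tag{3}$$

Indeed, the completion costs contribute equally to both sides. On each arc, the two idle times on the left lie between the two on the right and have the same sum, so convexity applies.

Let $\Sigma_r(t)$ be finite. The optimal schedules with $x_r=t$ form a compact set, closed under $\wedge$ by (3). So there is a least one, $x(t)$. For $t<t'$, inequality (3) shows that $x(t)\wedge x(t')$ is optimal for $t$, whence $x(t)\le x(t')$. Therefore at most $D$ patterns occur among the schedules $x(t)$.

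For each of these patterns, restrict each variable to the closure of its cell and use the affine expressions of $f_i$ and $S_i$. The root function of this restricted problem is at least $\Sigma_r$, with equality at every $t$ for which $x(t)$ has this pattern. It is convex. Let us count its kinks, that is, its breakpoints interior to its domain. In a sum, the numbers of kinks at most add up. Composition with an affine map, or taking the image under one, creates none. A convolution of convex functions merges their lists of slopes, so each idle cost adds at most its number of finite segments. There are thus at most $W$ kinks. □

**Lemma 4.** *If the idle costs are concave, every function in (2) has $O(nPW)$ segments.*

*Proof.* Say that $h$ is of *class* $(K,q)$ if at most $K$ points can be marked so that, on each remaining open interval, $h$ is infinite or is the minimum of at most $q+1$ affine functions. The function $f_i$ is of class $(\|f_i\|,0)$. Classes add up in a sum, and restriction to the horizon adds two marks.

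Composition with a start function $S$ gives class $(K+\|S\|,q)$. We mark the breakpoints of $S$ and the preimages of the old marks that are single points; any other preimage is empty or ends at breakpoints of $S$. Taking the image under $S$ gives the same class. Here we mark the images of the old marks and of the breakpoints of $S$.

Now let $h$ have a bounded domain, let $w$ be concave, and let $t$ lie in an unmarked interval $J$. The function $y\mapsto h(y)+w(t-y)$ is lower semicontinuous. It is concave or infinite on each open interval determined by $t$ and the marks. Its minimum is thus attained at $t$ or at a mark $y$ to the left of $J$. Hence, on $J$,

$$(h\square w)(t)=\min\Big(h(t)+w(0),\ \min_{\ell}\min_y\big(h(y)+\ell(t-y)\big)\Big),$$

where $\ell$ ranges over the tails of $w$. For a fixed tail the lines are parallel, so only one matters. Thus $h\square w$ is of class $(K,q+\|w\|)$, and the same holds for the reflected cost. By induction, all the functions in (2) are of class $(O(nP),W)$. □

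### 3.3 S-shaped idle costs along a path

We now consider a path with completion times $x_1,\dots,x_m$, rooted at $m$. Its completion costs $g_1,\dots,g_m$ are arbitrary piecewise linear functions with bounded domains, and $D$ is its total number of cells. In § 3.4 the $g_i$ will contain the functions of whole subtrees. It is therefore essential to obtain a bound that is linear in $D$.

Arc $i$ joins $i$ and $i+1$. It has an S-shaped cost $w_i$, with threshold $b_i$ and core $\varphi_i$. Its idle time can be written

$$I_i(x)=A_i(x_i)+B_i(x_{i+1}).$$

If $i$ precedes $i+1$, then $A_i(y)=-y$ and $B_i=S_{i+1}$. Otherwise $A_i=S_i$ and $B_i(t)=-t$. In both cases $A_i$ and $B_i$ are continuous, monotone and affine on cells. The arc is *long* in a schedule $x$ if $I_i(x)>b_i$.

Let $\ell(z)=\sigma z+\beta$ be a tail of $w_i$. Tails of different arcs are regarded as different, so there are at most $W$ tails in all. Put

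$$G_\ell(y)=\Sigma_i(y)+\sigma A_i(y).$$

A *rest point* of $\ell$ is a local minimizer of $G_\ell$, of finite value, that is strict on at least one side. Rest points are breakpoints of $G_\ell$, so they form a finite set $Y_\ell$. They are the only completion times that we shall need before a long arc.

**Lemma 5.** *Every tail has at most $2(W+1)D$ rest points.*

*Proof.* Let $\ell$ be a tail of $w_i$ with slope $\sigma$. Consider a schedule $x$ of tasks $1,\dots,i$ that is optimal for its value of $x_i$. If it has a long arc, let $h$ be the last one. We say that $x$ is of *type* $\ell'$ if $\ell'$ is a tail of $w_h$ with $\ell'(I_h(x))=w_h(I_h(x))$. If no arc is long, $x$ is of type $0$ and we put $h=0$. The *block* of $x$ is $(x_{h+1},\dots,x_i)$. There are at most $W+1$ types. Fix one, and let $y_1<\dots<y_q$ be the points of $Y_\ell$ at which an optimal schedule of this type ends. We show that $q\le2D$.

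We first order the blocks. Let $x,x'$ be optimal schedules of this type with $x_i\le x'_i$. Replace their blocks by the componentwise minimum and maximum. Attach the first $h$ coordinates of each old schedule to the new block that received its coordinate $h+1$. Inequality (3), applied to the blocks with the core costs, shows that no arc inside a new block is long and that the total cost does not increase. So the new schedules are optimal for $x_i$ and $x'_i$, and they have the same type. Apply this operation successively from $y_q$ down to $y_1$, each time replacing only the lower schedule by the minimum. We obtain optimal schedules whose blocks are nondecreasing. These blocks have at most $D$ patterns.

Next we show that three of them cannot have the same pattern. Let $Q$ be the product of the cells of a pattern that occurs. Define on $Q$

$$\Psi(z)=\sigma'B_h(z_{h+1})+\sum_{j=h+1}^{i}g_j(z_j)+\sum_{j=h+1}^{i-1}\varphi_j(I_j(z))+\sigma A_i(z_i).$$

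Here $\sigma'$ is the slope of $\ell'$, and the first term is omitted for type $0$. The function $\Psi$ is convex and does not depend on the coordinates before the block.

Let $x$ be one of our schedules, with block $\bar z\in Q$. If we replace $\bar z$ by a nearby $z\in Q$, arc $h$ stays long and its cost stays at most $\ell'$. Therefore

$$G_\ell(z_i)-G_\ell(\bar z_i)\le\Psi(z)-\Psi(\bar z). \tag{4}$$

Since $\bar z_i$ is a local minimizer of $G_\ell$, the block $\bar z$ is a local minimizer of $\Psi$, hence a global one on $Q$.

Suppose that three blocks lie in $Q$. Then $\Psi$ is constant on the line segments joining the middle block to the other two. By (4), the middle rest point is strict on neither side, a contradiction. □

**Lemma 6.** *For every $k\le m$, the function $\Sigma_k$ is the minimum of $O(W^3D)$ closed segments.*

*Proof.* For a tail $\ell$ of $w_i$ with slope $\sigma$, define

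$$R_\ell(t)=\min\big\{\Sigma_i(y)+\ell\big(A_i(y)+B_i(t)\big):\ y\in Y_\ell,\ A_i(y)+B_i(t)\ge b_i\big\}.$$

As $B_i$ is continuous and monotone, $R_\ell-\sigma B_i$ is a lower semicontinuous step function with at most $|Y_\ell|$ breakpoints.

Let $\Gamma_0$ be the root function of the path $1,\dots,k$ in which all idle costs are replaced by their cores. For $i<k$, define $\Gamma_\ell$ in the same way for the path $i+1,\dots,k$, with $g_{i+1}$ replaced by $g_{i+1}+R_\ell$. We claim that

$$\Sigma_k=\min\big(\Gamma_0,\ \min_\ell\Gamma_\ell\big). \tag{5}$$

The right side is at least $\Sigma_k$, because $\varphi_j\ge w_j$ everywhere and $\ell\ge w_i$ on $[b_i,\infty)$. Conversely, let $x$ be an optimal schedule of finite cost with $x_k=t$. If no arc is long, then $\Gamma_0(t)=\Sigma_k(t)$. Otherwise let $i$ be the last long arc, and let $\ell$ be a tail equal to $w_i$ at $I_i(x)$. By optimality, $x_i$ minimizes $G_\ell$ on the closed set

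$$J=\{y: A_i(y)+B_i(x_{i+1})\ge b_i\}.$$

The minimizers form a compact set. Let $y$ be the least one if $A_i(y)=-y$, and the greatest one if $A_i=S_i$. Then $A_i(y)\ge A_i(x_i)$, so $y$ is interior to $J$. It is thus a local minimizer of $G_\ell$, strict on one side. Hence $y\in Y_\ell$ and

$$R_\ell(x_{i+1})\le\Sigma_i(x_i)+w_i(I_i(x)).$$

This gives $\Gamma_\ell(t)\le\Sigma_k(t)$ and proves (5).

The path defining $\Gamma_\ell$ has at most $D+2|Y_\ell|$ cells, which is $O(WD)$ by Lemma 5. By Lemma 3, each of the at most $W+1$ functions in (5) is the minimum of $O(W^2D)$ closed segments. □

### 3.4 Complexity analysis

**Theorem 7.** *The dynamic program (2) runs in polynomial time if the idle costs are all convex or all concave. It runs in time $N^{O(s)}$ if they are all S-shaped.*

*Proof.* The first statement follows from Lemmas 2, 3 and 4.

For the second, let $Z_j$ be the largest number of segments of $\Sigma_u$ or $M_u$ over the vertices $u$ of order at most $j$, and let $Z_0=0$. A vertex of order $j$ has at most one child of order $j$. Start from such a vertex $u$ and follow these children as far as possible. Extend the resulting path by the parent of $u$, if there is one, with zero cost on the horizon. All the subtrees hanging from the path inside the subtree of $u$ have order less than $j$. Add their functions $M$ to the completion costs of the path. The path then has $D=O(P+nZ_{j-1})$ cells, and Lemma 6 gives

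$$Z_j=O\big(W^3D\log(WD)\big).$$

By induction $Z_j=N^{O(j)}$, and Lemma 2 concludes. □

For a sequence with S-shaped idle costs, each $\Sigma_k$ is thus the minimum of $O(W^3P)$ closed segments. The product $\prod\|w_i\|$ of [13] has disappeared.

## 4 Lower bounds

### 4.1 Links

A *link* is a function of the form

$$x\mapsto\mu\,w(\lambda(x-c))+\tau x+\gamma,$$

with $w\in\mathcal W$, rational parameters and $\lambda,\mu>0$. We describe instances by variables $z_i$, each arc $(i,j)$ being charged a link evaluated at $z_j-z_i$.

This is an instance of TIMING$(\mathcal W)$ with unit durations. Indeed, in a tree we can choose offsets $o_i$ such that $o_j-o_i=1-c$ on every arc. With $C_i=z_i+o_i$, the idle time of the arc is $z_j-z_i-c$. The term $\tau(z_j-z_i)+\gamma$ is moved into the completion costs, which preserves their convexity.

Both reductions start from SUBSET SUM. We are given positive integers $a_1,\dots,a_\nu$ of sum $A$ and an integer $0\le B\le A$, and we ask whether some subset has sum $B$.

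### 4.2 Idle costs that are not S-shaped

**Lemma 8.** *If $w$ is not S-shaped, there is a rational $\sigma$ such that $w(x)-\sigma x$ has two strict local minimizers of finite value.*

*Proof.* Where $w(x)$ is finite, let $w^-(x)$ and $w^+(x)$ be the left and right slopes. We put $w^-(x)=-\infty$ if $w$ is not left continuous at $x$, and $w^+(x)=+\infty$ if it is not right continuous. Call $x$ a *corner* if $w^-(x)<w^+(x)$. By lower semicontinuity, $x$ is a strict local minimizer of $w(x)-\sigma x$ whenever $w^-(x)<\sigma<w^+(x)$.

Let $0=c_0<\dots<c_r$ be the corners. Between consecutive corners, and after the last one, $w$ is either infinite or finite and concave. If $w$ were affine on every closed interval $[c_j,c_{j+1}]$, it would be S-shaped with threshold $c_r$. Let $j$ be the first index for which it is not affine. Then $w^+(c_j)>w^-(c_{j+1})$. Choose a rational $\sigma$, distinct from all the slopes of $w$, such that

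$$w^-(c_{j+1})<\sigma<\min\big(w^+(c_j),w^+(c_{j+1})\big).$$

The intervals $(w^-(c_h),w^+(c_h))$ for $h\le j$ cover $(-\infty,w^+(c_j))$, except for slopes of $w$. So both $c_{j+1}$ and one of these $c_h$ are strict local minimizers. □

**Theorem 9.** *If some $w\in\mathcal W$ is not S-shaped, then* TIMING$(\mathcal W)$ *is NP-hard for sequences with unit durations.*

*Proof.* Let $p<q$ be strict local minimizers of $\hat w(x)=w(x)-\sigma x$. Choose $\eta>0$ such that each is the unique minimizer within distance $\eta$ of itself. Put

$$\varepsilon=\frac{\eta}{2A},\qquad \theta_i=1+\frac{\varepsilon a_i}{q-p}.$$

The sequence has variables $z_0,y_1,z_1,\dots,y_\nu,z_\nu$. The completion costs take the values $0$ and $+\infty$, and impose

$$z_0=0,\quad z_\nu=\varepsilon B,\quad z_i\in[0,\varepsilon A],\quad y_i\in[p,p+\varepsilon A]\cup[q,q+\varepsilon A].$$

The two arcs at $y_i$ cost $\hat w(r_i)$ and $\hat w(r'_i)$, where

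$$r_i=y_i-z_{i-1},\qquad r'_i=p+\frac{z_i-y_i+q}{\theta_i}.$$

If $y_i$ is in its second window, then $|r_i-q|$ and $|r'_i-p|$ are at most $\varepsilon A$. If it is in the first, then $|r_i-p|\le\varepsilon A$, and

$$\theta_i(r'_i-q)=z_i-(y_i-p)-\varepsilon a_i$$

gives $|r'_i-q|\le2\varepsilon A=\eta$. Every schedule therefore costs at least $\nu(\hat w(p)+\hat w(q))$. Equality holds exactly when each pair $(r_i,r'_i)$ is $(q,p)$ or $(p,q)$. These two cases give $z_i-z_{i-1}=0$ and $z_i-z_{i-1}=\varepsilon a_i$ respectively. Any such choices respect the intermediate windows. So the bound is attained if and only if some subset has sum $B$. □

### 4.3 Convex and concave kernels

Until the end of Section 4, $\mathcal W$ contains an S-shaped function $w'$ that is not convex and an S-shaped function $w''$ that is not concave. They may coincide.

**Lemma 10.** *There are links $u$ and $v$, infinite on negative numbers, and rational constants $0<\eta\le1\le C$ such that:*

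- *$u\ge0$, $u$ vanishes somewhere in $[0,1]$, and $u=1$ on $(1,\infty)$;*
- *$v=0$ on $[0,1]$, $v(x)\ge x-1$ on $[1,1+\eta]$, and $v(x)\ge-Cx$ for all $x\ge0$.*

*Proof.* Since $w'$ is not convex, it is finite on $[0,\infty)$. Subtract from it the linear function with its last slope. The result is eventually equal to a constant $\beta$, and it is nondecreasing on $[b,\infty)$. If its minimum were $\beta$, it would be constant on $[b,\infty)$ and nonincreasing on $[0,b]$, hence convex. So the minimum is less than $\beta$. Subtracting the minimum and rescaling gives $u$.

Since $w''$ is not concave, its threshold $b$ is positive. So it is affine on a maximal interval $[0,a]$ with $0<a<\infty$. Just after $a$, it has a larger slope, jumps upward or becomes infinite. This follows from convexity if $a<b$. If $a\ge b$, any other behaviour would make $w''$ concave. Subtracting the first affine piece and rescaling gives $v$. The constant $C$ exists because $v$ has finitely many segments. □

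For the moment we drop the horizon and use infima in (2). A chain of tasks with zero completion cost, whose arcs cost $K_1,\dots,K_m$, transforms a function $h$ into $h\square K$. We call $K=K_1\square\cdots\square K_m$ the *kernel* of the chain. Three kinds of kernels will be used.

*Rigid links.* Let $w\in\mathcal W$ and $\Lambda>0$. For $\tau$ large enough, the link $w(x)-w(0)+\tau x$ vanishes at $0$ and is at least $\Lambda x$ for $x\ge0$. Convolution with it leaves every $\Lambda$-Lipschitz function unchanged. Its translate by $c\ge0$ transforms such a function $h(t)$ into $h(t-c)$.

*Concave kernels.* For $\beta\ge0$ and $0\le\sigma\le1$, the *fixed charge* $F_{\beta,\sigma}$ is $0$ at $0$, is $\beta+\sigma x$ for $x>0$, and is infinite for $x<0$. The kernel of a chain of fixed charges is their pointwise minimum, since among the arcs used, the one of least slope can take all the idle time. Hence a concave piecewise linear function on $[0,\infty)$ that vanishes at $0$ and has $m$ slopes, all in $[0,1]$, is the kernel of $m$ fixed charges. Fixed charges need not be links. They will be replaced by links in Lemma 13.

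*Convex kernels.* These require more care, because $v$ may be very cheap far from $[0,1]$. We put $\theta=\eta/(4(C+1))$, so that $\theta\le\eta/8$.

**Lemma 11.** *Let $0=\xi_0<\xi_1<\dots<\xi_{L+1}=1$ be rationals with $1-\xi_j\le\theta(1-\xi_{j-1})$ for all $j\ge1$. There are $L+1$ nonnegative links, infinite on negative numbers, whose kernel $V$ satisfies:*

- *$V(0)=0$, and $V$ is affine with slope $\tau_j=\frac12-\frac14\theta^j$ on each $[\xi_{j-1},\xi_j]$;*
- *$V(x)\ge V(1)$ for $x\ge1$.*

*Proof.* Put $d_j=\xi_j-\xi_{j-1}$, $\mu_j=\theta^j/4$ and $\tau_0=1/4$. Define

$$V_j(x)=\tau_jx+\mu_jd_j\,v(x/d_j).$$

By Lemma 10,

- $V_j(x)=\tau_jx$ on $[0,d_j]$;
- $V_j(x)\ge\tau_jd_j+\frac12(x-d_j)$ on $[d_j,(1+\eta)d_j]$;
- $V_j(x)\ge\big(\frac12-(C+1)\mu_j\big)x\ge0$ for all $x\ge0$.

For $x\in[0,1]$, the announced value of $V(x)$ is the minimum of $\sum\tau_jx'_j$ subject to $0\le x'_j\le d_j$ and $\sum x'_j=x$. The chain attains this value. It thus suffices to turn any decomposition $x=\sum x_j$, with $x_j\ge0$, into amounts $x'_j\in[0,d_j]$ of sum $\min(x,1)$ such that $\sum\tau_jx'_j\le\sum V_j(x_j)$.

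Let $i$ be the least index with $x_i>(1+\eta)d_i$, or $L+2$ if there is none. If $i\le L+1$, put $Z=\sum_{j\ge i}x_j$ and $d=\sum_{j\ge i}d_j$. The hypothesis gives $d_i\ge(1-\theta)d$. So $Z\ge(1+\eta)(1-\eta/8)d$, which implies $Z-d\ge\eta Z/4$. Since $(C+1)\mu_i=\mu_{i-1}\eta/4$, we get

$$\sum_{j\ge i}V_j(x_j)\ \ge\ \frac Z2-\mu_{i-1}\frac{\eta Z}4\ \ge\ \frac d2+\tau_{i-1}(Z-d)\ \ge\ \sum_{j\ge i}\tau_jd_j+\tau_{i-1}(Z-d).$$

Now set $x'_j=d_j$ for $j\ge i$ and $x'_j=\min(x_j,d_j)$ for $j<i$. The above inequalities show that the given decomposition pays $\sum\tau_jx'_j$, plus at least $\tau_{i-1}$ per unit of the remainder $x-\sum x'_j$. All the unused capacity belongs to indices $j<i$, whose rates are at most $\tau_{i-1}$. We fill it with the remainder as far as possible and discard what is left. □

### 4.4 Multiplying the minima

A function $h$ is *$(Y,\delta)$-sharp* if $Y$ is a finite set of points at least $3\delta$ apart and, for all $t$,

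$$\min\big(h(t),\delta^2\big)=\delta\min\big(\operatorname{dist}(t,Y),\delta\big).$$

Fix an integer $L\ge1$. Put $g=(\theta/2)^L$, $\kappa=g/8$ and $\bar\xi_j=1-(\theta/2)^j$. A set of rationals $\Xi=\{\xi_1,\dots,\xi_L\}$ is *admissible* if $|\xi_j-\bar\xi_j|\le g/4$ for all $j$. Then $1-\xi_j$ lies between $\frac34(\theta/2)^j$ and $\frac54(\theta/2)^j$. So Lemma 11 applies, and the points of $\Xi\cup\{0,1\}$ are at least $g/2$ apart.

**Lemma 12.** *Let $\Xi$ be admissible. Suppose that the root function $h$ of an intree is Lipschitz and $(Y,\delta)$-sharp, with $\delta\le1$. Three copies of this intree can be joined by $O(L)$ links and fixed charges into an intree whose root function is $(Y+\delta\Xi,\ \kappa\delta)$-sharp.*

*Proof.* Dividing times by $\delta$ and costs by $\delta^2$, we may assume $\delta=1$. Let $V$ be given by Lemma 11. On $[0,1]$, define

$$E(x)=\kappa\operatorname{dist}(x,\Xi),\qquad U(x)=x+E(x)-E(0)-V(x).$$

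The slope of $E$ increases only at the points of $\Xi$, each time by $2\kappa$. At these points the slope of $V$ increases by at least $\theta^L/8\ge2\kappa$. So $U$ is concave. It vanishes at $0$ and has at most $2L$ slopes, all in $(0,1)$. Extended to the right by its last affine piece, it is the kernel of at most $2L$ fixed charges.

Join the three copies to a new root, through $U$, through $V$, and through a rigid link translated by $1$. Give the root the constant cost $E(0)-1$. Its function is

$$h^*(t)=(h\square U)(t)+(h\square V)(t)+h(t-1)+E(0)-1.$$

Let $K$ be $U$ or $V$. Then $K(0)=0$, $K$ is nondecreasing and 1-Lipschitz on $[0,1]$, and $K\ge K(1)$ on $[1,\infty)$. For $y\in Y$ and $x\in[0,2]$, we claim that

$$(h\square K)(y+x)=\inf_{a\le x}\big(h(y+a)+K(x-a)\big)\ \ge\ K(\min(x,1)). \tag{6}$$

For $a\le0$, this follows from $h\ge0$ and $K(x-a)\ge K(\min(x,1))$. For $0\le a\le1$, it follows from $h(y+a)\ge a$ and the Lipschitz bound. For $1\le a\le2$, the spacing of $Y$ gives $h(y+a)\ge1\ge K(1)$. When $x\le1$, the choice $a=0$ gives equality in (6).

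There are now three cases.

- If $t=y+x$ with $y\in Y$ and $x\in[0,1]$, then $h(t-1)=1-x$. So $h^*(t)=E(x)$.
- If $t=y+x$ with $y\in Y$ and $x\in(1,2)$, then (6) gives $h^*(t)\ge U(1)+V(1)+E(0)-1=E(1)$.
- Otherwise $h(t-1)\ge1$, so $h^*(t)\ge E(0)$.

In the first case, $h^*(t)=\kappa\operatorname{dist}(t,Y+\Xi)$. In the other two, $\operatorname{dist}(t,Y+\Xi)\ge g/2\ge\kappa$ and $h^*(t)\ge\kappa g/2\ge\kappa^2$. Finally, the points of $Y+\Xi$ are at least $g/2\ge3\kappa$ apart. □

Start from a single task of cost $|t|$, which is $(\{0\},1)$-sharp. Apply Lemma 12 with admissible sets $\Xi_1,\dots,\Xi_k$. We obtain an intree $\mathcal T(\Xi_1,\dots,\Xi_k)$ with $3^k$ leaves and $O(3^kL)$ tasks. Its root function is $(Y,\kappa^k)$-sharp, where

$$Y=\Xi_1+\kappa\,\Xi_2+\dots+\kappa^{k-1}\Xi_k\subset[0,2],\qquad |Y|=L^k. \tag{7}$$

Convolution preserves Lipschitz constants, so we may use $\Lambda=2\cdot3^k$ in all the rigid links. Every coefficient has a size polynomial in $L$, $k$ and the sizes of the $\Xi_i$.

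**Lemma 13.** *Consider such an intree, or two of them joined to a new root of zero cost by rigid links with nonnegative translations. Let $h$ be its root function and let $0<\zeta\le1$ be rational. In polynomial time, we can build an instance of* TIMING$(\mathcal W)$ *on the same intree, with unit durations and convex completion costs, whose root function is at least $h-\zeta$ everywhere and at most $\zeta$ at each zero of $h$.*

Here the new root function is expressed in the variable $z_r$ of § 4.1.

*Proof.* Replace each fixed charge $F=F_{\beta,\sigma}$ by the link

$$\tilde F(x)=(\beta+\varepsilon)\,u(x/\varepsilon)+\sigma x.$$

For $x>\varepsilon$ we have $\tilde F=F+\varepsilon$. On $[0,\varepsilon]$, both functions are nonnegative and each takes a value at most $\varepsilon$. Hence, for every $\Lambda$-Lipschitz function $f$ that is bounded below,

$$|f\square F-f\square\tilde F|\le(2\Lambda+1)\varepsilon.$$

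All the functions of the recursion are of this kind, before and after the replacement. Uniform errors do not grow under convolution, and they add up in sums. So the root function changes by at most $n(2\Lambda+1)\varepsilon$. We choose $\varepsilon$ so that this equals $\zeta/2$.

It remains to restore a horizon. We restrict all the variables to $[-n-1,2]$, which cannot decrease the root function. At a zero $t\in[0,2]$ of $h$, the unrestricted instance has a schedule of cost at most $\zeta\le1$. Its arc costs are nonnegative and each constant completion cost is at least $-1$. So every leaf satisfies $|z_i|\le n+1$. The variables do not decrease along the arcs, hence they all lie in $[-n-1,2]$. This schedule therefore survives the restriction. □

ETH asserts that, for some $c>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{cm})$. By the sparsification lemma [9], the same then holds, with another constant, when $m$ counts both variables and clauses. The textbook reduction to SUBSET SUM produces $O(m)$ numbers of $O(m)$ bits. So under ETH, for some $c>0$, SUBSET SUM with $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{c\nu})$.

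**Theorem 14.** *Suppose that $\mathcal W$ contains a nonconvex S-shaped function and a nonconcave S-shaped function. Under ETH,* TIMING$(\mathcal W)$ *cannot be solved in time $N^{o(\log N)}$, nor in time $\psi(s)N^{o(s)}$ for any function $\psi$, even for intrees with unit durations and convex completion costs.*

*Proof.* Divide the $\nu$ numbers into $k$ groups of size at most $\lceil\nu/k\rceil$. Put $L=2^{\lceil\nu/k\rceil}$. Let $a_{i1},\dots,a_{iL}$ list the subset sums of group $i$, with repetitions if necessary. Put $\varepsilon=\kappa^k/(2A)$ and

$$\bar\Xi=\{\bar\xi_j:1\le j\le L\},\qquad \Xi_i=\{\bar\xi_j+\varepsilon a_{ij}\kappa^{1-i}:1\le j\le L\}.$$

These sets are admissible, since each perturbation is at most $\kappa/2$. Let $h_1$ and $h_2$ be the root functions of $\mathcal T(\Xi_1,\dots,\Xi_k)$ and $\mathcal T(\bar\Xi,\dots,\bar\Xi)$. Join these two intrees by rigid links so that the new root function is

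$$h(t)=h_1(t)+h_2(t-\varepsilon B).$$

For $J=(j_1,\dots,j_k)$, write $y_J=\sum_i\kappa^{i-1}\bar\xi_{j_i}$ and $a_J=\sum_ia_{ij_i}$. The numbers $a_J\in[0,A]$ are exactly the subset sums of the instance. By (7), the zeros of the first term of $h$ are the points $y_J+\varepsilon a_J$. Those of the second are the points $y_J+\varepsilon B$.

If $a_J=B$ for some $J$, then $h$ has a zero. Otherwise, any zero of the first term is at distance at least $\varepsilon$ from any zero of the second. For equal indices $J$, this holds because $a_J-B$ is a nonzero integer. For distinct indices, it holds because the $y_J$ are at least $3\kappa^k$ apart and $\varepsilon A=\kappa^k/2$. Sharpness then gives $h\ge\kappa^k\varepsilon$ everywhere.

Apply Lemma 13 with $\zeta=\kappa^k\varepsilon/3$. The resulting instance has a schedule of cost at most $\zeta$ if and only if some subset has sum $B$. Its size and construction time are $(3^kL\nu)^{O(1)}$. It has $2\cdot3^k$ leaves, so $s=O(k)$.

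For $k=\lceil\sqrt\nu\,\rceil$ we have $N=2^{O(\sqrt\nu)}$. A running time $N^{o(\log N)}$ would then be $2^{o(\nu)}$. For a fixed $k$, we have $N=2^{O(\nu/k)}$ as $\nu$ grows, with an absolute constant in the exponent. A running time $\psi(s)N^{o(s)}$ would then be $O(2^{c\nu})$ for any prescribed $c>0$, provided that $k$ is large enough. Both conclusions contradict ETH. □

## 5 Optimal filtering

Given a maximum cost $F$, let $\mathcal C_k(F)$ be the set of the completion times of $T_k$ in the schedules of cost at most $F$. Computing these sets is the optimal filtering problem of [13]. Each is a finite union of closed intervals, and we ask for the list of these intervals.

**Theorem 15.** *In case 1 of Theorem 1, all the sets $\mathcal C_k(F)$ can be computed in polynomial time. In case 2, they can be computed in time $N^{O(s)}$, and there are intrees for which one of them has $N^{\Omega(\log N)}$ connected components. In case 3, deciding whether they are nonempty is NP-hard.*

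*Proof.* If the tree is rooted at $k$, then $\mathcal C_k(F)=\{t:\Sigma_k(t)\le F\}$. The upper bounds follow by applying Theorem 7 to each of the $n$ roots. The last statement is Theorem 9.

For the lower bound in case 2, take $L=2^m$ and the intree $\mathcal T(\bar\Xi,\dots,\bar\Xi)$ with $m$ levels. Its root function is $(Y,\delta)$-sharp, with $\delta=\kappa^m$ and $|Y|=2^{m^2}$. Apply Lemma 13 with $\zeta=\delta^2/3$, and take $F=\zeta$. Up to a translation, $\mathcal C_r(F)$ contains $Y$ and contains no point at distance $\delta$ or more from $Y$. It therefore has at least $2^{m^2}$ components, whereas $N=2^{O(m)}$. □

This lower bound uses no complexity hypothesis. It also shows that, in case 2, the functions of the recursion (2) really can have $N^{\Omega(\log N)}$ segments.

## 6 Conclusion

We have classified the piecewise linear timing problem on sequences and trees by the shapes of its idle costs. For sequences, S-shaped costs are the exact limit of polynomial solvability, unless P = NP. For trees, the S-shaped families that are neither all convex nor all concave have complexity $N^{\Theta(\log N)}$ under ETH, and the exponent is governed by the Strahler order of the tree. A single algorithm, the dynamic program of [13] applied to arbitrary orientations, attains all the upper bounds.

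We have not tried to optimize the degree of the polynomial in Lemma 6. A sharper bound would be useful in branch-and-bound and local search methods, which solve the timing problem many times. Our lower bounds rely on numbers with many digits and on rescaled copies of the idle costs. Finally, the classification does not cover costs that allow negative idle times. For such costs Lemma 8 fails, and further tractable shapes may exist.
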